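# Counting Local Maxima of Functions of Traces on the Graßmann Manifold

Claude

*Autonomous unpublished manuscript*

***Abstract*— Every local maximum of the trace quotient $\operatorname{tr}(PA)/\operatorname{tr}(PB)$ on the Graßmann manifold $Gr(k,m)$ is global. Closely related criteria lose this property, and they have exponentially many critical points when $k$ is proportional to $m$. This paper proves polynomial bounds that hold for every $k$. The path of dominant eigenspaces of $A-\eta B$, which carries the solutions of all regularized trace quotient problems, has $O(m^4)$ isolated intersections with any hyperplane. A fixed rational function of two traces, without poles on the manifold, has polynomially many locally maximal values. For $\operatorname{tr}(PA)/\operatorname{tr}(PB)^\theta$ with $B$ positive definite, the bound is $O(m^4)$. These results need no eigenvalue gap, condition number or genericity. They follow from averaging a Wronskian estimate over the Galois group of the pencil. For rational functions of any fixed number of traces, such as sums of trace quotients, the expected number of local maxima is bounded after a random linear perturbation of size $\sigma$. That bound is polynomial in $m$, in the degree, and in the logarithms of $1/\sigma$ and of a smoothness constant.**

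## I. INTRODUCTION

Many methods of dimensionality reduction select a $k$-dimensional subspace of $\mathbb R^m$ by balancing a few traces. Let $Gr(k,m)$, $1\le k<m$, be the set of rank-$k$ orthogonal projectors, and let $A_1,\dots,A_r$ be real symmetric matrices. Such methods maximize

$$
\begin{aligned} f\colon Gr(k,m)&\to\mathbb R,\qquad f(P):=F(\tau(P)),\\ \tau(P)&:=(\operatorname{tr}(PA_1),\dots,\operatorname{tr}(PA_r)).\end{aligned}\tag{1}
$$

The best understood case is the *trace quotient* $\operatorname{tr}(PA)/\operatorname{tr}(PB)$. Shen, Diepold and Hüper [1] showed that all its local maxima are global. It is usually maximized by the Iterative Trace Ratio (ITR) scheme, *cf.* [2], [3], [4]. The iterates of that scheme lie on the *solution path* $\eta\mapsto P(\eta)$, where $P(\eta)$ is the spectral projector for the $k$ largest eigenvalues of

$$\Phi(\eta):=A-\eta B.\tag{2}$$

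It is defined whenever the $k$-th and $(k+1)$-st eigenvalues differ.

Applications have since led to powers of the denominator [5], sums of trace quotients [6], and multi-criteria objectives [7]. These can have many local maxima, and it is natural to ask how much of the benign geometry in [1] survives. A count of all critical points, as in algebraic optimization [8], cannot answer this, since every Morse function on $Gr(k,m)$ has at least $\binom mk$ of them. The solution path presents the same obstacle: elimination treats all $\binom mk$ spectral projectors at once.

Polynomial bounds of a related kind are known in two situations. For fixed $k$, the theory of few quadratic equations [9], [10] controls the level sets of (1). It gives exponents of order $r+k^2$, *cf.* [7]. If $A$ and $B$ commute, the path is piecewise constant, and its $O(mk^{1/3})$ pieces are counted by the planar $k$-set bound [11]. We know of no earlier polynomial bound for noncommuting matrices and unrestricted $k$.

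Three results are proved here, each for all $k$.

1. Along the solution path of any symmetric pencil, a polynomial of degree $d$ in $P$ has $m^{O(d)}$ isolated zeros. For $d=1$ the bound is $3m(m+1)^3$ (Theorem 1). In this sense the regularization path of the trace quotient has polynomial complexity. By comparison, the Lasso path can have exponentially many pieces [12].
2. Let $r=2$, and let $\nabla F$ be parallel to a polynomial vector field of degree $d$. Apart from the critical values of $F$ itself, $f$ has $m^{O(d)}$ locally maximal values (Theorem 2).
3. Let $r$ be arbitrary, and let $F$ be rational of degree $d$ with smoothness constant $K$. After a random linear perturbation of size $\sigma$, the expected number of local maximizers is $(rdm\log(K/\sigma))^{O(r)}$ (Theorem 3). Exponentially small perturbations therefore suffice for a polynomial bound when $r$ is fixed.

For $r\ge3$ and no perturbation, we bound only the maxima of a given prominence. The unrestricted count is left open in that case.

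Bounding zeros by Wronskians is a classical method [13], [14]. Novikov and Yakovenko [15] combined Rolle's theorem with averaging over rotations to bound oscillation by integral curvatures. The new step here is to average over the Galois group, which turns the Wronskians into polynomials. It relies on all eigenvalues being real. Sums of branches of algebraic functions have also been studied as zero-dimensional Abelian integrals [16]. The proof of Theorem 3 uses Newman's rational approximation [17], together with Yomdin's idea of counting stable solutions through an algebraic approximant [18].

Section II collects two tools. Section III analyzes the solution path. Sections IV and V treat two and several traces, respectively, and Section VI gives examples with lower bounds.

## II. MATHEMATICAL PRELIMINARIES

Symmetric matrices carry the Frobenius inner product. The map $\tau$ extends linearly to them, with adjoint $\tau^*\mu=\sum_i\mu_iA_i$. For $F$ of class $C^2$ and symmetric $Y$, put

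$$f_Y(P):=f(P)+\operatorname{tr}(PY),\qquad H:=Y+\tau^*\nabla F(\tau(P)).\tag{3}$$

Then $\mathrm Df_Y(P)\Xi=\operatorname{tr}(H\Xi)$, so $P$ is critical exactly when it commutes with $H$.

At a critical point, choose a common orthonormal eigenbasis in which the eigenvalues of $H$ are $h_1\ge\dots\ge h_m$. Among equal eigenvalues, list the vectors in the range of $P$ first. Let $S$ be the set of positions of the vectors in that range. An *inversion* is a pair $i<j$ with $i\notin S$ and $j\in S$. Every inversion satisfies $h_i>h_j$.

Let the tangent vector $\Xi$ have entries $z_{ij}$, $i\notin S$, $j\in S$. The computation in [1, (17)] and the chain rule give the Hessian

$$2\sum_{i\notin S,\ j\in S}z_{ij}^2(h_i-h_j)+\mathrm D^2F(\tau(P))\big(\tau(\Xi),\tau(\Xi)\big).\tag{4}$$

*Lemma 1:* If (4) has at most $\nu$ positive eigenvalues, then $S$ has at most $r+\nu$ inversions. There are at most $4^{r+\nu}$ such sets. If $Y=0$ and $\nabla F(\tau(P))\ne0$, then $S$ has at most $r+\nu-1$ inversions.

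*Proof:* The form (4) is positive definite on the tangent vectors that are supported on the inversions and satisfy $\tau(\Xi)=0$. The latter imposes at most $r$ linear conditions. If $Y=0$, then $\langle\nabla F,\tau(\Xi)\rangle=0$ for all tangent $\Xi$, so one condition is redundant when $\nabla F\neq0$. Finally, a set with at most $s$ inversions contains every index $\le k-s$ and no index $>k+s$. ■

Let $Z_I(u)$ be the number of distinct zeros of $u$ in an open interval $I$, and let $W$ denote the Wronskian. The next estimate is essentially in [13], [14].

*Lemma 2:* Let $u_1,\dots,u_M$ be linearly independent real analytic functions on $\mathbb R$, and put $W_i:=W(u_1,\dots,u_i)$. Every nonzero $u$ in their span satisfies

$$Z_I(u)\le M-1+2\sum_{i=1}^MZ_I(W_i).\tag{5}$$

*Proof:* Assume the right side is finite. Let $s$ be minimal with $u\in\operatorname{span}(u_1,\dots,u_s)$. Put $U_i:=W(u_1,\dots,u_i,u)$ and $W_0:=1$. Then $U_0=u$, and $U_{s-1}$ is a nonzero constant multiple of $W_s$. Jacobi's identity reads

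$$W_iU_{i-1}'-W_i'U_{i-1}=W_{i-1}U_i.$$

Common zeros of $W_i$ and $U_{i-1}$ are zeros of the right side. On each of the $Z_I(W_i)+1$ intervals where $W_i\ne0$, apply Rolle's theorem to $U_{i-1}/W_i$. This gives

$$Z_I(U_{i-1})\le Z_I(U_i)+Z_I(W_{i-1})+Z_I(W_i)+1.$$

Summing over $i=1,\dots,s-1$ proves (5). ■

The left side of (5) does not depend on the basis. We will use this freedom to choose a basis for which the right side is small.

## III. ANALYSIS OF THE SOLUTION PATH

Let $A$ and $B$ be arbitrary real symmetric matrices. By Rellich's theorem [19, Ch. II, §6],

$$\Phi(\eta)=\sum_{j=1}^n\lambda_j(\eta)E_j(\eta),\qquad n\le m.\tag{6}$$

Here the $\lambda_j$ are pairwise different real analytic functions on $\mathbb R$. The $E_j$ are analytic, mutually orthogonal, nonzero projectors with sum $I_m$.

Inside the field of quotients of real analytic functions on $\mathbb R$, let

$$\mathbb K:=\mathbb R(\eta)(\lambda_1,\dots,\lambda_n).$$

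This is the splitting field of $\det(xI_m-\Phi(\eta))$ over $\mathbb R(\eta)$. Its Galois group $\Gamma$ permutes the $\lambda_j$. We write $\pi\lambda_j=\lambda_{\pi(j)}$ for $\pi\in\Gamma$.

*Lemma 3:* Let $u=R(\eta,\lambda_1,\dots,\lambda_n)$, where $R$ is a real polynomial of total degree at most $D$.

(a) If $u$ is fixed by $\Gamma$, it is a polynomial in $\eta$ of degree at most $D$.

(b) If $u\not\equiv0$, then $\sum_{\pi\in\Gamma}Z_{\mathbb R}(\pi u)\le|\Gamma|D$.

*Proof:* The $\lambda_j$ are integral over $\mathbb R[\eta]$, hence so is $u$. If $u$ is fixed by $\Gamma$, it lies in $\mathbb R(\eta)$ and therefore in $\mathbb R[\eta]$. The estimate $|\lambda_j(\eta)|\le\|A\|+|\eta|\|B\|$ bounds its degree, which proves (a).

By (a), $\prod_\pi\pi u$ is a nonzero polynomial of degree at most $|\Gamma|D$. Its factors are analytic on $\mathbb R$, and their orders of vanishing add. This proves (b). ■

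By Lemma 3(a), $\chi(\eta,x):=\prod_j(x-\lambda_j)$ is a polynomial of total degree $n$. Put $\delta_j:=\chi_x(\eta,\lambda_j)=\prod_{i\ne j}(\lambda_j-\lambda_i)$. Implicit differentiation and Lagrange interpolation give

$$\lambda_j'=-\frac{\chi_\eta(\eta,\lambda_j)}{\delta_j},\qquad E_j=\frac{\widetilde\chi(\eta,\Phi(\eta),\lambda_j)}{\delta_j},\tag{7}$$

where $\widetilde\chi(\eta,x,y):=(\chi(\eta,x)-\chi(\eta,y))/(x-y)$. All numerators and denominators in (7) are polynomials of degree at most $n-1$ in $(\eta,\lambda_j)$. It follows that $\mathbb K$ is closed under differentiation, that each $\pi\in\Gamma$ commutes with differentiation, and that $\pi E_j=E_{\pi(j)}$ entrywise.

Call $\eta$ *exceptional* if two of the $\lambda_j(\eta)$ coincide. The polynomial $\prod_{i<j}(\lambda_i-\lambda_j)^2$ has degree at most $m(m-1)$, and its real zeros have even order. The exceptional points therefore cut $\mathbb R$ into open intervals $I_1,\dots,I_L$, with

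$$L\le \tfrac12m(m-1)+1\le\tfrac12m^2.\tag{8}$$

Fix $d\ge1$ and set

$$N:=\binom{m+d}{d}.$$

Let $G(\eta,X)$ be a real polynomial of degree at most one in $\eta$ and at most $d$ in the entries of $X$. For $w\in\mathbb R^n$ define

$$X_w(\eta):=\sum_jw_jE_j(\eta),\qquad u_w(\eta):=G(\eta,X_w(\eta)).$$

*Lemma 4:* Choose one vector $w\in\mathbb R^n$ for each interval $I_l$, and discard the intervals on which $u_w\equiv0$. The total number of zeros of the chosen functions in the remaining intervals is at most

$$L(N-1)+2d^2mN^3.\tag{9}$$

*Proof:* Expand $u_w=\sum_{|\alpha|\le d}w^\alpha g_\alpha$ in monomials of $w$. There are at most $N$ coefficients $g_\alpha$. They are analytic, they belong to $\mathbb K$, and $\Gamma$ permutes them. Their real span $\mathcal V$ is thus invariant under $\Gamma$ and contains every $u_w$. We may assume $\mathcal V\ne0$.

Select a basis $u_1,\dots,u_M$ of $\mathcal V$ among the $g_\alpha$. Its Wronskians $W_1,\dots,W_M$ are not identically zero, because the basis is analytic. For each $\pi\in\Gamma$, the functions $\pi u_1,\dots,\pi u_M$ form another basis of the same space, with Wronskians $\pi W_i$.

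To estimate degrees, let $J\subseteq\{1,\dots,n\}$ and $\Delta:=\prod_{j\in J}\delta_j$. Say that a function has *order $a$ on $J$* if it can be written as

$$\frac{R(\eta,(\lambda_j)_{j\in J})}{\Delta^a},\qquad\deg R\le1+a|J|(n-1).$$

Order $a$ implies order $a+1$. By (7), $g_\alpha$ has order $d$ on the support of $\alpha$, which has at most $d$ elements.

Also by (7), the operator $\Delta\,\mathrm d/\mathrm d\eta$ preserves polynomials in $(\eta,(\lambda_j)_{j\in J})$ and raises their degree by at most $|J|(n-1)$. Since

$$\Big(\frac R{\Delta^a}\Big)'=\frac{\Delta(\Delta R')-aR(\Delta\Delta')}{\Delta^{a+2}},$$

differentiation raises the order by at most two.

Consequently, a basis function and its first $i-1$ derivatives all have order $d(2i-1)$ on one set of size at most $d$. Their numerators have degree at most

$$1+d^2(2i-1)(m-1)\le d^2(2i-1)m.$$

Clear denominators in $W_i$, one basis function at a time. This shows that $W_i$ times a product of $\delta_j$'s is a polynomial in $(\eta,\lambda_1,\dots,\lambda_n)$ of degree at most $i(2i-1)d^2m$. Multiplication by analytic functions removes no zeros, so Lemma 3(b) yields

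$$\frac1{|\Gamma|}\sum_{\pi\in\Gamma}\sum_{i=1}^MZ_{\mathbb R}(\pi W_i)\le d^2m\sum_{i=1}^Ni(2i-1)\le d^2mN^3.\tag{10}$$

Choose $\pi$ for which the inner sum on the left is at most $d^2mN^3$. Apply Lemma 2 on every $I_l$ with the basis $\pi u_1,\dots,\pi u_M$. The intervals are disjoint, so adding the estimates gives (9). ■

*Theorem 1:* Let $A,B$ be real symmetric, and let $G$ be as above. There is a set of at most $3d^2mN^3$ real numbers such that, on each complementary interval, one of the following holds:

- $P(\eta)$ is nowhere defined.
- $P(\eta)$ is everywhere defined, and $G(\eta,P(\eta))$ has a constant sign in $\{-,0,+\}$.

In particular, the path has at most $3m(m+1)^3$ isolated intersections with any affine hyperplane.

*Proof:* The ordering of the $\lambda_j$ is constant on $I_l$. Hence $P(\eta)$ is either undefined throughout $I_l$, or equal there to $X_w(\eta)$ for a fixed $w\in\{0,1\}^n$. Take the zeros counted in Lemma 4 together with the $L-1$ exceptional points. By (8), their number is at most $LN+2d^2mN^3\le3d^2mN^3$. For $d=1$ we have $N=m+1$. ■

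In practice $B$ is often replaced by $B+\alpha I_m$, *cf.* [4], and $\alpha$ is tuned on validation data. Nearest-neighbour and nearest-centroid rules compare $\|Px\|^2$ with $\|Py\|^2$. Each such comparison is the sign of $\operatorname{tr}(CP)$ with $C=xx^\top-yy^\top$.

*Corollary 1:* Let $A\ne0$ be positive semi-definite and $B$ positive definite. Consider those $\alpha\ge0$ for which $\operatorname{tr}(PA)/\operatorname{tr}(P(B+\alpha I_m))$ has a unique maximizer $P_\alpha$. For every symmetric $C$, the sign of $\operatorname{tr}(CP_\alpha)$ changes at most $6m(m+1)^3$ times. The family of sets $\{C:\operatorname{tr}(CP_\alpha)>0\}$ has VC dimension $O(\log m)$, uniformly in $A$, $B$ and $k$.

*Proof:* The optimal value $\eta(\alpha)$ is positive and strictly decreasing. The maximizers of the quotient are those of $\operatorname{tr}(P\Phi(\eta(\alpha)))-k\alpha\eta(\alpha)$. Thus $P_\alpha=P(\eta(\alpha))$, and Theorem 1 gives the first claim. If $v$ matrices are shattered, then $2^v\le1+6vm(m+1)^3$, so $v=O(\log m)$. ■

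## IV. FUNCTIONS OF TWO TRACES

Let $\tau(P)=(\operatorname{tr}(PA),\operatorname{tr}(PB))$, and let $F$ be of class $C^2$ near $\tau(Gr(k,m))$. Assume that

$$\nabla F=\omega\cdot(p,q),\tag{11}$$

where $\omega$ is a scalar function and $p,q$ are real polynomials of degree at most $d$, with $d\ge1$. Call $P$ *regular* if $\nabla F(\tau(P))\ne0$.

*Theorem 2:* Under (11), for all symmetric $A,B$ and all $k$, the function $f$ takes at most

$$12\,d^2m\binom{m+d}{d}^3\tag{12}$$

different values at regular local maximizers. The number of regular strict local maximizers obeys the same bound.

*Proof:* Let $P$ be a regular local maximizer. The matrix $H$ in (3), with $Y=0$, equals $\Phi(\eta)$ times a nonzero scalar, where

$$G(\eta,P):=\eta\,p(\tau(P))+q(\tau(P))=0.\tag{13}$$

We allow $\eta=\infty$, with $\Phi(\infty):=B$ and with (13) read as $p(\tau(P))=0$.

By Lemma 1, $S$ is either $\{1,\dots,k\}$ or $\{1,\dots,k-1,k+1\}$. Together with the sign of the scalar, this leaves four *types*. Fix one.

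The type and $\eta$ determine the rank of $P$ on every eigenspace of $\Phi(\eta)$. Let $\mathcal M(\eta)$ be the set of projectors that commute with $\Phi(\eta)$ and have these ranks. It is a product of Graßmann manifolds, hence connected.

*Case 1: $\eta\in I_l$.* The ranks $k_j$ on the ranges of the $E_j$ are constant over $I_l$. Differentiating $\Phi E_j=\lambda_jE_j$ gives

$$E_jBE_j=-\lambda_j'E_j,\qquad E_jAE_j=(\lambda_j-\eta\lambda_j')E_j.$$

Put $\phi:=\sum_jk_j\lambda_j$ and $w_j:=k_j/\operatorname{rank}E_j$. Then $\tau$ is constant on $\mathcal M(\eta)$, with value

$$y(\eta):=(\phi-\eta\phi',-\phi')=\tau(X_w(\eta)).$$

Equation (13) becomes $u_w(\eta)=0$. Since $f$ is constant on the connected set $\mathcal M(\eta)$, each zero contributes at most one value and at most one strict maximizer.

Suppose that $u_w\equiv0$. From $y'=-\phi''\cdot(\eta,1)$ we obtain

$$\frac{\mathrm d}{\mathrm d\eta}F(y(\eta))=-\omega(y(\eta))\,\phi''(\eta)\,u_w(\eta)=0.$$

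The whole interval then contributes at most one value. If it contributes a strict maximizer at $\eta_0$, then $\mathcal M(\eta_0)$ is a point, so $w\in\{0,1\}^n$. The curve $X_w$ lies in $Gr(k,m)$, and $f$ is constant along it. Strictness and analyticity force $X_w$ to be constant. Thus the interval contributes at most one strict maximizer as well.

By Lemma 4, Case 1 contributes at most $LN+2d^2mN^3$ to either count.

*Case 2: $\eta$ is exceptional or infinite.* There are $L$ such values. The set $\tau(\mathcal M(\eta))$ is a segment of a line with direction $(\eta,1)$, or $(1,0)$ if $\eta=\infty$. On that line, (13) is a polynomial equation of degree at most $d$.

If the equation holds identically, then (11) shows that $f$ is constant on $\mathcal M(\eta)$. This gives at most one value and one strict maximizer. Otherwise there are at most $d$ possibilities for $\tau(P)$, and so at most $d$ values.

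On $\mathcal M(\eta)$, the fibres of $\tau$ are the level sets of a single linear function. A strict maximizer is isolated in its level set. We claim that each level set has at most two isolated points. This is clear if $\mathcal M(\eta)$ is a point or a circle. In dimension at least two, small punctured neighbourhoods are connected, so an isolated point is a strict local extremum of the linear function. On each Graßmann factor, the local maximizers of a linear function are its dominant eigenspaces, by (4), and these form a connected set. Hence there is at most one strict local maximizer, and likewise at most one strict local minimizer.

Case 2 therefore contributes at most $2dL$. By (8) and $N\ge m+d$, the total for one type is at most

$$L(N+2d)+2d^2mN^3\le3d^2mN^3.$$

Summing over the four types proves (12). ■

*Corollary 2:* Let $A,B$ be real symmetric.

(a) If $B$ is positive definite and $\theta\in\mathbb R$, then $\operatorname{tr}(PA)/\operatorname{tr}(PB)^\theta$ has at most $12m(m+1)^3$ locally maximal values, and at most as many strict local maximizers.

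(b) For every rational function $F$ of two variables there is a constant $c_F$ with the following property. Whenever the denominator of $F$ has no zero on $\tau(Gr(k,m))$, the function $f$ has at most $m^{c_F}$ locally maximal values.

*Proof:* In (a), $\nabla F(a,b)=b^{-\theta-1}(b,-\theta a)$ never vanishes, and $d=1$. In (b), condition (11) holds with $\omega$ the inverse square of the denominator. Nonregular points contribute only critical values of $F$, and a rational function has finitely many of these. ■

## V. FUNCTIONS OF SEVERAL TRACES

Now let $r$ be arbitrary. Rescale so that $\sum_i\|A_i\|_F^2\le1$, which makes $\tau$ and $\tau^*$ nonexpansive. Let $F$ be a quotient of real polynomials of degree at most $d$, with $d\geq1$.

Call $K\ge2$ a *smoothness constant* if, within distance $1/K$ of $\tau(Gr(k,m))$, the denominator has no zero and the derivatives of $F$ of orders one to three have norm at most $K$. All implied constants in this section are absolute.

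*Theorem 3:* Let $0<\sigma\le1$, and let $Y$ be uniformly distributed among the symmetric matrices with $\|Y\|_F\le\sigma$. The expected number of critical points of $f_Y$ whose Hessian has at most $\nu$ positive eigenvalues is at most

$$4^\nu\big(rdm\log_2(K/\sigma)\big)^{O(r)}.\tag{14}$$

With $\nu=0$, this bounds the expected number of local maximizers.

*Proof:* For $H$ with simple spectrum, let $P_S(H)$ be the spectral projector for the eigenvalues in positions $S$. Define

$$g_S(\mu):=\mu-\nabla F\big(\tau(P_S(Y+\tau^*\mu))\big).$$

If $P$ is critical and its matrix $H$ has simple spectrum, then $\mu=\nabla F(\tau(P))$ is a zero of $g_S$. The pair $(S,\mu)$ determines $P$. Note that $\|H\|_F\le2K$.

For $0<\gamma\le1$, call $Y$ *$\gamma$-good* if at every critical point all eigenvalue gaps of $H$ are at least $\gamma$ and $|\det\mathrm Dg_S(\mu)|\ge\gamma$.

*Step 1: Most perturbations are good.* Suppose a gap is smaller than $\gamma$. With $P_0:=\operatorname{diag}(I_k,0)$, we can write

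$$Y=Q\operatorname{diag}(x)Q^\top-\tau^*\nabla F\big(\tau(QP_0Q^\top)\big),$$

where $Q$ is orthogonal and two coordinates of $x\in[-2K,2K]^m$ differ by less than $\gamma$. These pairs $(Q,x)$ have total volume at most $\gamma K^{O(m^2)}$. The displayed map acts between manifolds of equal dimension, and its derivative has norm at most $7K$. Their image therefore also has volume at most $\gamma K^{O(m^2)}$.

If $H$ has simple spectrum, then

$$Y=\Psi_S(H):=H-\tau^*\nabla F(\tau(P_S(H))).$$

Let $T$ be the derivative of $H\mapsto\nabla F(\tau(P_S(H)))$. Then

$$\det\mathrm D\Psi_S=\det(I-\tau^*T)=\det(I_r-T\tau^*)=\det\mathrm Dg_S.$$

By the area formula, the $Y$ arising from a determinant of modulus below $\gamma$ have volume at most $\gamma$ times that of the ball of radius $2K$. There are at most $2^m$ sets $S$. Dividing by the volume of the ball of radius $\sigma$ gives

$$\Pr(Y\text{ is not }\gamma\text{-good})\le\gamma\,\mathrm e^{\Lambda},\qquad\Lambda=O\big(m^2\log(mK/\sigma)\big).\tag{15}$$

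*Step 2: The zeros are stable.* Fix a $\gamma$-good $Y$ and a set $S$. Put $\beta:=\gamma/(10mK)$ and $\varrho:=\beta^{r+3}$. Let $\mu_0$ be a zero of $g_S$ belonging to a critical point.

For $|\mu-\mu_0|\le\gamma/4$, all gaps of $Y+\tau^*\mu$ are at least $\gamma/2$. The Riesz integral over circles of radius $\gamma/4$ bounds the first two derivatives of $P_S$ by $4m/\gamma$ and $32m/\gamma^2$. Hence $\|\mathrm Dg_S\|\le\beta^{-1}$ and $\|\mathrm D^2g_S\|\le\beta^{-2}$ there.

The smallest singular value of $J:=\mathrm Dg_S(\mu_0)$ is thus at least $\gamma\beta^{r-1}\ge\beta^r$. By Taylor's formula,

$$|g_S(\mu)-J(\mu-\mu_0)|\le\beta^{r+1}|\mu-\mu_0|\quad\text{for }|\mu-\mu_0|\le2\varrho.\tag{16}$$

In particular, the closed balls of radius $\varrho$ about different such zeros are disjoint.

Let $\widetilde g$ be smooth and within $\beta^{2r+4}$ of $g_S$ on these balls, and let $|z|\le\beta^{2r+4}$. On each boundary sphere,

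$$|\widetilde g(\mu)-z-J(\mu-\mu_0)|\le3\beta^{r+1}\varrho<|J(\mu-\mu_0)|.$$

By Brouwer degree, $\widetilde g=z$ has a solution in every ball. By Sard's theorem, $z$ can be chosen so that these solutions are nondegenerate.

*Step 3: A rational approximant.* Let $a_0:=\lceil\log_2(1/\beta)\rceil$, and let $\ell$ be the least integer with $m^{m+2}9^{-\ell}\le\beta^{2r+5}$. Following [17], set

$$v(x):=\prod_{a=-a_0}^{a_0}(2^a+x)^{2\ell},\qquad\psi(x):=\frac{v(x)}{v(x)+v(-x)}.$$

The denominator is positive on $\mathbb R$, we have $0\le\psi\le1$, and $\psi(x)+\psi(-x)=1$. For $\beta\le x\le1/\beta$, some $2^a$ lies in $[x,2x]$. Therefore $v(-x)/v(x)\le9^{-\ell}$ and $\psi(x)\ge1-9^{-\ell}$.

Let $H=\sum_jh_jx_jx_j^\top$ be a spectral decomposition with decreasing eigenvalues. The partial trace of $\psi(I\otimes H-H\otimes I)$ over the second factor is

$$\mathcal R(H)=\sum_j\Big(\sum_i\psi(h_i-h_j)\Big)x_jx_j^\top.$$

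By Cramer's rule, its entries are rational in $H$ of degree at most $m^2\deg v$, with a common positive denominator. On our balls, $\beta\le|h_i-h_j|\le1/\beta$ for $i\ne j$. Thus the $j$-th coefficient lies in $[0,m]$ and within $m9^{-\ell}$ of $j-\frac12$.

Let $q_S$ be the polynomial of degree less than $m$ that equals $1$ at $j-\frac12$ for $j\in S$, and $0$ at $j-\frac12$ for $j\notin S$. Lagrange's formula gives $|q_S'|\le m^m$ on $[0,m]$. Consequently

$$\|q_S(\mathcal R(H))-P_S(H)\|_F\le m^{m+2}9^{-\ell}\le\beta^{2r+5}.$$

Define $\widetilde g$ by substituting $q_S\circ\mathcal R$ for $P_S$ in $g_S$. By the definition of $K$, it has no pole on the balls and lies within $\beta^{2r+4}$ of $g_S$ there.

After clearing denominators, $\widetilde g=z$ consists of $r$ equations in $r$ unknowns, each of degree at most $2dm^3\deg v+1$. Bézout's inequality bounds its nondegenerate solutions, and hence the number of balls, by

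$$(2dm^3\deg v+1)^r\le\big(rdm\log_2(K/\gamma)\big)^{O(r)}.\tag{17}$$

*Step 4: The expectation.* By Lemma 1, at most $4^{r+\nu}$ sets $S$ are relevant. Let $t\ge0$ be the least integer for which $Y$ is $\mathrm e^{-\Lambda-t}$-good. By (15), it exists almost surely, and each value $t$ has probability at most $\mathrm e^{1-t}$. Sum (17) against these probabilities. Since $\sum_t\mathrm e^{-t}(1+t)^{O(r)}\le(2r)^{O(r)}$, this gives (14). ■

For a sum of $s$ trace quotients whose rescaled denominators satisfy $B_i\succeq bI_m$ with $b>0$, one can take $r=2s$, $d=s$ and $K=O(s/b^4)$. The expected number of local maximizers of $f_Y$ is then at most $(sm\log_2(2/(b\sigma)))^{O(s)}$.

Theorem 3 also constrains the unperturbed function. Call an open set $\mathcal U\subseteq Gr(k,m)$ an *$\varepsilon$-hill* if it contains a point $P$ such that $f\le f(P)-\varepsilon$ on $\partial\mathcal U$.

*Corollary 3:* Let $0<\varepsilon\le1$. There is a number $\mathcal B\le(rdm\log_2(K/\varepsilon))^{O(r)}$ such that:

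(a) Every family of disjoint $\varepsilon$-hills has at most $\mathcal B$ members.

(b) For all $t$ and $\nu$, and over any field, the map $H_\nu(\{f\ge t\})\to H_\nu(\{f\ge t-\varepsilon\})$ in homology has rank at most $4^\nu\mathcal B$.

*Proof:* Take $\sigma=\varepsilon/(3\sqrt m)$, so that $|f_Y-f|\le\varepsilon/3$. Almost every $f_Y$ is a Morse function. For the given $\nu$, choose one whose count is at most (14).

Every $\varepsilon$-hill contains a local maximizer of $f_Y$, which proves (a). For (b), choose a regular value $t'$ of $f_Y$ in $[t-2\varepsilon/3,\,t-\varepsilon/3]$. The map factors through $H_\nu(\{f_Y\ge t'\})$, and the Morse inequalities apply. ■

## VI. EXAMPLES

*Example 1 (two traces):* Let $k=1$, and let $B=\operatorname{diag}(b_1,\dots,b_m)$ have distinct positive entries. Put $A=B^\theta$ with $0<\theta<1$. By Jensen's inequality, $\operatorname{tr}(PA)/\operatorname{tr}(PB)^\theta\le1$, with equality exactly at the $m$ coordinate projectors. The number of strict maximizers in Corollary 2(a) can therefore be $m$, with $\theta$ arbitrarily close to one.

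For $\theta=\frac12$, the regularized trace quotient with $\alpha=b_i$ has the unique maximizer $e_ie_i^\top$. Diagonal sign matrices that encode the binary digits of $i-1$ give a shattered set of size $\lfloor\log_2m\rfloor$. Hence the order $\log m$ in Corollary 1 is sharp.

*Example 2 (the solution path):* Let $a_i=2^{-i}$ and $B=\operatorname{diag}(a_i^2)$. Obtain $A$ from $\operatorname{diag}(a_i)$ by placing $\varepsilon$ in the positions $(i,j)$ and $(j,i)$ with $i\le k<j$. Near $\eta=0$,

$$P(\eta)_{ij}=\frac{\varepsilon}{(a_i-a_j)(1-\eta(a_i+a_j))}+O(\varepsilon^2),\qquad i\le k<j.$$

The sums $a_i+a_j$ are distinct, so these $k(m-k)$ analytic functions are linearly independent for small $\varepsilon>0$. Some nonzero combination vanishes at any $k(m-k)-1$ prescribed points near zero. The worst-case number of isolated hyperplane intersections thus lies between $\lfloor m^2/4\rfloor-1$ and $3m(m+1)^3$.

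*Example 3 (several traces):* Let $k=1$ and $m=sn$. Arrange the diagonal entries of $P$ in $s$ blocks $(w_{l1},\dots,w_{ln})$. With the $r=3s$ traces $y_{le}:=\sum_ii^ew_{li}$, $e=0,1,2$, define

$$f:=-\sum_{l=1}^s\Big((y_{l0}-1/s)^2+y_{l0}y_{l2}-y_{l1}^2\Big).$$

Here $y_{l0}y_{l2}-y_{l1}^2=\sum_{i<j}(i-j)^2w_{li}w_{lj}$. This quantity is nonnegative, and it is at least $y_{l0}^2/4$ unless one entry exceeds $y_{l0}/2$.

Let $\varepsilon=1/(16s^2)$. On $\{f>-\varepsilon\}$ we have $y_{l0}>3/(4s)$, so every block has exactly one such dominant entry. The set therefore splits into $n^s$ disjoint open pieces. Each contains a zero of $f$ and is an $\varepsilon$-hill.

After rescaling, $d=2$ and $K=m^{O(1)}$, while the number of hills is $(3m/r)^{r/3}$. The exponent in Theorem 3 and Corollary 3 must therefore grow linearly with $r$.
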